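# An inexact interior-point method with low-rank error terms and the arithmetic complexity of quadratic semidefinite programs with rank-one constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a feasible interior-point method for convex quadratic symmetric cone programming (CQSCP) in which the error term of the complementarity equation has low rank instead of small norm. For a cone of rank $n$, an integer $1\le\rho\le n$ and a well-centered starting point, the method needs $O(\sqrt{n/\rho}\,\log\frac1\varepsilon)$ Newton matrices. Each is used with $O(\rho)$ error terms of rank $O(\rho)$. In the worst case, this progress per matrix is optimal among deterministic methods that see the problem only through solves with that matrix.

We apply the method to $n\times n$ semidefinite programs whose constraint matrices are combinations of $O(n)$ given rank-one matrices and whose Hessian is $X\mapsto UXU$ with $U\succeq0$. In exact real arithmetic, a randomized implementation solves them with $n^{\omega+1/(2\omega-2)}$ operations, up to logarithmic factors in the dimension, the data and $1/\varepsilon$. Here $\omega>2$ is any exponent of matrix multiplication. This is below the $n^{\omega+1/2}$ cost of short-step methods for a linear objective. The class contains the nearest correlation matrix problem and the max-cut relaxation, for which the starting point is explicit.

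**Keywords:** Convex quadratic symmetric cone programming, inexact search directions, nearest correlation matrix, max-cut relaxation, arithmetic complexity.

**MSC(2010):** Primary: 90C51; Secondary: 90C22, 90C60.

## 1. Introduction

A short-step interior-point method (IPM) solves an optimization problem over a symmetric cone of rank $n$ in $O(\sqrt n\log\frac1\varepsilon)$ iterations [12, 18]. Every iteration builds and factors a new Newton matrix. Inexact IPMs try to reduce this expense by accepting an error term in the Newton equations.

Gondzio [4] proved that, in convex quadratic programming, a small relative error in the complementarity equation does not harm the iteration bound. Pirhaji, Mansouri and Zangiabadi [14] carried his analysis over to CQSCP, with an error term proportional to the right-hand side. Li and Toh [10] studied an infeasible inexact method for the same class. These results preserve the number of iterations. They do not show that inexactness lowers the total work.

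The question of total work is most pressing for quadratic semidefinite programs. The model case is the nearest correlation matrix problem of Higham [8],
$$\min\Big\{\tfrac12\|U^{1/2}(X-G)U^{1/2}\|_F^2:\ X_{ii}=1\ (i=1,\dots,n),\ X\succeq0\Big\}.\tag{1.1}$$
Although it has only $n$ constraints, forming its Schur complement directly takes a product of an $n\times n^2$ and an $n^2\times n$ matrix. Toh, Tütüncü and Todd [22] and Toh [21] therefore used preconditioned iterative solvers. Newton and augmented Lagrangian methods were developed in [15, 20]. As far as we know, none of these iterative approaches has a better worst-case bound that depends only logarithmically on the data and the accuracy.

With a linear objective, the constraints of (1.1) give the max-cut relaxation. Its Schur complement is a Hadamard product [7], and the same holds for all rank-one constraints [1]. The cost is then $O(n^{\omega+1/2}\log\frac1\varepsilon)$, and to our knowledge this has remained the best high-accuracy bound for general graphs. Faster methods exist for general constraints [9, 19], but they do not go below this bound. For $\Theta(n)$ constraints and $\omega=9/4$, Song and Zhang [19] obtain the exponents $3.25$ (dense) and $313/108\approx2.898$ (sparse), whereas $\omega+\frac12=2.75$.

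In this paper we go below $n^{\omega+1/2}$ for both objectives. We choose the error term on purpose, so that it cancels the few eigenvalues that would block a long step. The main result is Theorem 5.6. For $O(n)$ rank-one constraints it gives the following exponents of $n$, with logarithmic and $n^{o(1)}$ factors omitted.

| Matrix multiplication | Short step, linear objective | Short step, problem (1.1), direct Schur complement | This paper (randomized), both objectives |
|---|---|---|---|
| classical | 3.5 | 4.5 | **3.25** |
| bounds of [23] | 2.872 | 3.751 | **2.712** |
| bounds quoted in [19] | 2.75 | 3.625 | **2.625** |

Several ingredients come from earlier work.

- The closest work is [19], which keeps the coordinates fixed over many short steps and exploits the fact that only a few eigenvalues move far.
- For linear programming, recentering through a nonlinear fixed-point equation appears in [25]. Alternating rescalings with a first-order procedure is the scheme of projection and rescaling methods [13].
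- With a zero error term, our direction is that of Darvay [2].
- Our inner loop is Halpern's iteration [6], and we estimate its residual in the manner of [17].
- The implementation uses the classical ADI rational functions [24] and randomized subspace iteration [5]. Partial eigendecompositions inside a splitting method were used in [16].

Section 2 collects facts on Jordan algebras. Section 3 states the algorithm. Section 4 proves its iteration bound on any symmetric cone and shows that its progress per Newton matrix is optimal. Section 5 gives the semidefinite implementation and the complexity bound. Examples follow in Section 6 and concluding remarks in Section 7.

## 2. Preliminaries

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $n$, with identity $e$ and cone of squares $\mathcal K$; see [3]. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, its norm $\|\cdot\|_F$, and the spectral norm $\|\cdot\|_2$. We write $x\succeq s$ if $x-s\in\mathcal K$.

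If $x=\sum_i\lambda_i(x)c_i$ is a spectral decomposition and $f$ is a real function, then $f(x)=\sum_if(\lambda_i(x))c_i$. The rank of $x$ is the number of its nonzero eigenvalues. For $x,s\in\mathcal K$ we have $\langle x,s\rangle\ge0$ and $\|x\|_F\le\operatorname{tr}x$.

Let $Q_u$ denote the quadratic representation. The following facts are standard for $u,x,s\in\operatorname{int}\mathcal K$ [3, 18].

**(i)** $Q_u$ is self-adjoint, maps $\mathcal K$ onto itself, and has all its eigenvalues at least $\lambda_{\min}(u)^2$. Moreover $Q_{u^t}=(Q_u)^t$ and $Q_{Q_ux}=Q_uQ_xQ_u$.

**(ii)** There is a unique $u\in\operatorname{int}\mathcal K$ with $x=Q_us$, the Nesterov–Todd scaling point.

**(iii)** $Q_{x^{1/2}}s$ and $Q_{s^{1/2}}x$ have the same eigenvalues, and these do not change when $(x,s)$ is replaced by $(Q_u^{-1}x,Q_us)$. For symmetric matrices they are the eigenvalues of $XS$, so they are also invariant under $(X,S)\mapsto(R^{-1}XR^{-T},R^TSR)$.

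We measure centrality by
$$\delta(x,s)=\|e-w^{1/2}\|_F,\qquad\gamma(x,s)=\lambda_{\min}(w^{1/2}),\qquad w=Q_{x^{1/2}}s.$$
By (iii), both quantities are symmetric in $x,s$ and invariant under scaling.

**Lemma 2.1.** *If $f:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $\|f(a)-f(b)\|_F\le\|a-b\|_F$ for all $a,b\in\mathcal J$.*

*Proof.* Write $a=\sum\lambda_ic_i$ and $b=\sum\lambda_j'c_j'$. The matrix $(\langle c_i,c_j'\rangle)$ is doubly stochastic, so
$$\|f(a)-f(b)\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j')\big)^2\langle c_i,c_j'\rangle.$$
Compare this with the same formula for the identity function. □

**Lemma 2.2.** *Let $x,s\succeq\frac15e$, and let $\|x'-x\|_F$ and $\|s'-s\|_F$ be at most $\frac1{200}$. Then $x',s'\in\operatorname{int}\mathcal K$ and*
$$\gamma(x',s')\ge\tfrac{39}{40}\,\gamma(x,s),\qquad1+\delta(x',s')\le\tfrac{40}{39}\big(1+\delta(x,s)\big).$$

*Proof.* By symmetry, it suffices to show that replacing $s$ by $s'$, for an arbitrary fixed $x\in\operatorname{int}\mathcal K$, costs the square roots of these factors. Since $s'\succeq s-\frac1{200}e\succeq\frac{39}{40}s$, the claim on $\gamma$ follows.

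Put $d=s'-s$, $s_t=s+td$, $w=Q_{x^{1/2}}s_t$ and $\delta_t=\delta(x,s_t)$ for $t\in[0,1]$. We have $\lambda_{\min}(s_t)\ge(40-t)/200$, so (i) gives
$$\|Q_{w^{-1/2}}\dot w\|_F^2=\langle d,Q_{s_t}^{-1}d\rangle\le(40-t)^{-2}.$$
From $\delta_t^2=n-2\operatorname{tr}w^{1/2}+\operatorname{tr}w$ and $\|w^{1/2}\|_2\le1+\delta_t$ we get
$$\frac{d}{dt}\delta_t^2=\langle e-w^{-1/2},\dot w\rangle=\langle w-w^{1/2},Q_{w^{-1/2}}\dot w\rangle\le\frac{(1+\delta_t)\delta_t}{40-t}.$$
Hence $\frac d{dt}\log(1+\delta_t)\le\frac1{2(40-t)}$ wherever $\delta_t>0$. Integration gives the factor $(40/39)^{1/2}$. □

## 3. An interior-point method for CQSCP

We consider the problem
$$(CP)\qquad\min\Big\{\mathcal F(x)=\tfrac12\langle x,\mathcal H(x)\rangle+\langle c,x\rangle:\ \mathcal A(x)=b,\ x\in\mathcal K\Big\},$$
where $\mathcal A:\mathcal J\to\mathbb R^m$ is linear and surjective, and $\mathcal H$ is self-adjoint and positive semidefinite. The strictly feasible primal-dual set is
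$$\mathcal F^0=\{(x,y,s):\ \mathcal A(x)=b,\ \mathcal A^T(y)+s=\mathcal H(x)+c,\ x,s\in\operatorname{int}\mathcal K\}.$$
On this set the duality gap is $\langle x,s\rangle$. For an integer $1\le\rho\le n$ and $\mu>0$, we use the neighborhood
$$\mathcal N(\rho,\mu)=\Big\{(x,y,s)\in\mathcal F^0:\ \delta(x,s/\mu)\le\sqrt\rho,\ \ \gamma(x,s/\mu)\ge\tfrac12\Big\}.$$
It contains every point of $\mathcal F^0$ with $\|Q_{x^{1/2}}s-\mu e\|_F\le\mu/2$, and in particular the short-step neighborhood of [14]. Its points satisfy
$$\langle x,s\rangle\le\mu(\sqrt n+\sqrt\rho)^2\le4n\mu.\tag{3.1}$$

For an invertible linear map $g$ of $\mathcal J$, put $\bar{\mathcal A}=\mathcal Ag$ and $\bar{\mathcal H}=g^T\mathcal Hg$. The scaled Newton system with right-hand side $\zeta$ is
$$\bar{\mathcal A}d_x=0,\qquad-\bar{\mathcal H}d_x+\bar{\mathcal A}^Td_y+d_s=0,\qquad d_x+d_s=\zeta.\tag{3.2}$$
It has a unique solution. The full step
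$$(x^+,y^+,s^+)=(x,y,s)+\sqrt\mu\,(gd_x,\ d_y,\ g^{-T}d_s)\tag{3.3}$$
preserves the linear equations in $\mathcal F^0$.

Define the linear map $\mathcal R\zeta=d_x-d_s$. Since $\langle d_x,d_s\rangle=\langle d_x,\bar{\mathcal H}d_x\rangle\ge0$,
$$\|\mathcal R\zeta\|_F\le\|\zeta\|_F,\qquad d_x=\tfrac12(\zeta+\mathcal R\zeta),\qquad d_s=\tfrac12(\zeta-\mathcal R\zeta).\tag{3.4}$$

Now let $(x,y,s)\in\mathcal N(\rho,\mu)$, and let $g=Q_{u^{1/2}}$, where $u$ is the scaling point. Put $v=g^{-1}x/\sqrt\mu=gs/\sqrt\mu$ and $\xi=e-v$. By (iii),
$$\|\xi\|_F^2\le\rho,\qquad\xi\preceq\tfrac12e.\tag{3.5}$$
We take $\zeta=2(\xi+r)$, where $r$ is the error term. The scaled new point is then
$$v+d_x=e+r+z,\qquad v+d_s=e+r-z,\qquad z=\mathcal R(\xi+r).\tag{3.6}$$

For $r=0$, this point leaves the cone as soon as $z$ has an eigenvalue outside $[-1,1]$. To repair this, put
$$\beta=\tfrac45,\qquad T(\lambda)=\max\{|\lambda|-\beta,\,0\}.$$
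If $r=T(z)$, then both elements in (3.6) are $\succeq\frac15e$. The algorithm solves the equation $r=T(\mathcal R(\xi+r))$ approximately.

> **Algorithm 1.** The input is $\rho$, $\varepsilon>0$ and a point of $\mathcal N(\rho,\mu^0)$. Set $\mu=\mu^0$, $N=3\cdot10^5\rho$ and $\theta=\frac1{20}\sqrt{\rho/n}$. While $4n\mu>\varepsilon$, repeat the following steps.
>
> 1. Compute $g$ and $\xi$.
> 2. Starting from $r_0=0$, compute $r_1,\dots,r_N$ by
> $$z_j=\mathcal R(\xi+r_j),\qquad f_j=T(z_j),\qquad r_{j+1}=\frac{j+1}{j+2}\,f_j.\tag{3.7}$$
> 3. Take the step (3.3) for $\zeta=2(\xi+r_N)$, and replace $\mu$ by $\mu/(1+\theta)^2$.

## 4. Convergence analysis of the inexact IPM

In Lemmas 4.1–4.4, $\mathcal R$ is any linear map of norm at most one, $\xi$ is any element satisfying (3.5), and the sequences are defined by (3.7) for all $j\ge0$. Note that $r_j,f_j\in\mathcal K$. Put
$$\chi(z)=\sum_{i=1}^n\min\{\lambda_i(z)^2,\beta^2\}.$$

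**Lemma 4.1.** *For $r\in\mathcal K$ and $z\in\mathcal J$,*
$$\|\xi+r\|_F^2\le\rho+\operatorname{tr}r+\|r\|_F^2,\qquad\|z\|_F^2=\chi(z)+\tfrac85\operatorname{tr}T(z)+\|T(z)\|_F^2.\tag{4.1}$$
*Consequently,*
$$\chi(z_j)+\tfrac85\operatorname{tr}f_j+\|f_j\|_F^2\le\rho+\operatorname{tr}r_j+\|r_j\|_F^2.\tag{4.2}$$

*Proof.* By (3.5), $2\langle\xi,r\rangle\le\operatorname{tr}r$, which gives the inequality in (4.1). The identity follows from $\lambda^2=\min\{\lambda^2,\beta^2\}+2\beta T(\lambda)+T(\lambda)^2$. Combining the two with $\|z_j\|_F\le\|\xi+r_j\|_F$ gives (4.2). □

The next lemma bounds the residual of the fixed-point equation.

**Lemma 4.2.** *For every $j\ge0$,*
$$\|r_j\|_F^2\le\frac{j\rho}2,\qquad\|f_j-r_j\|_F\le3\sqrt{\frac{\rho}{2(j+1)}}.$$

*Proof.* Let $G(r)=\operatorname{tr}r+\|r\|_F^2$. By (4.2), $G(f_j)\le\rho+G(r_j)$. Also $G(r_{j+1})\le\frac{j+1}{j+2}G(f_j)$. Induction gives $G(r_j)\le j\rho/2$ and $G(f_j)\le(j+2)\rho/2$. This proves the first claim, and also
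$$\|f_j-r_{j+1}\|_F=\frac{\|f_j\|_F}{j+2}\le\sqrt{\frac\rho{2(j+2)}}.\tag{4.3}$$

Next,
$$(j+1)(r_{j+1}-r_j)=j(f_j-f_{j-1})+\frac{f_j}{j+2},$$
where the first term on the right is absent for $j=0$. By Lemma 2.1, $\|f_j-f_{j-1}\|_F\le\|r_j-r_{j-1}\|_F$. Therefore
$$(j+1)\|r_{j+1}-r_j\|_F\le\sum_{i=0}^j\sqrt{\frac\rho{2(i+2)}}\le2\sqrt{\frac{\rho(j+1)}2}.$$
Divide by $j+1$ and add (4.3). □

The savings in Section 5 rest on the following lemma, which holds at every inner step.

**Lemma 4.3.** *For every $j\ge0$, we have $\operatorname{tr}r_j\le7\rho$, $\operatorname{tr}f_j\le7\rho$ and $\chi(z_j)\le11\rho$. In particular:*

- *$r_j$ has rank at most $18\rho$;*
- *at most $44\rho$ eigenvalues of $z_j$ lie outside $[-\frac12,\frac12]$;*
- *$\|\xi+r_j\|_F\le8\rho$ and $\|\xi+f_j\|_F\le8\rho$.*

*Proof.* By Lemma 4.2,
$$\|r_j\|_F^2-\|f_j\|_F^2\le2\langle r_j,r_j-f_j\rangle\le3\rho.$$
Hence (4.2) gives
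$$\chi(z_j)+\tfrac85\operatorname{tr}f_j\le4\rho+\operatorname{tr}r_j.$$
If $\operatorname{tr}r_j\le7\rho$, the right-hand side is at most $11\rho$. Then $\chi(z_j)\le11\rho$ and $\operatorname{tr}r_{j+1}\le\operatorname{tr}f_j\le\frac{55}8\rho\le7\rho$. The first three bounds follow by induction from $r_0=0$.

An eigenvalue outside $[-\beta,\beta]$ contributes $\frac{16}{25}$ to $\chi$, and one outside $[-\frac12,\frac12]$ contributes at least $\frac14$. This gives the two counts. The norm bounds follow from $\sqrt\rho+7\rho\le8\rho$. □

### 4.1. Centrality of the new iterate

We now show that the full step improves centrality, even when it is computed with a small additional error.

**Lemma 4.4.** *Suppose that*
$$\|x'-(e+r_N+z_N)\|_F\le10^{-3},\qquad\|s'-(e+r_N-z_N)\|_F\le10^{-3}.$$
*Then $x',s'\in\operatorname{int}\mathcal K$ and $\delta(x',s')\le0.9\sqrt\rho$. Moreover,*
$$\delta\big(x',(1+\theta)^2s'\big)\le\sqrt\rho,\qquad\gamma\big(x',(1+\theta)^2s'\big)\ge\tfrac12.$$

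*Proof.* Write $z=z_N$ and $f=f_N$. Lemma 4.2 gives $\|f-r_N\|_F\le\frac1{250}$. With Lemma 4.3,
$$\|z\|_F^2\le\big(\|\xi+f\|_F+\tfrac1{250}\big)^2\le\|\xi+f\|_F^2+0.065\rho.$$
Applying (4.1) with $r=f$, we obtain
$$\chi(z)+\tfrac35\operatorname{tr}f\le1.065\rho.\tag{4.4}$$

The elements $\hat x=e+f+z$ and $\hat s=e+f-z$ share a Jordan frame with $z$, and both are $\succeq\frac15e$. Let $\lambda$ be an eigenvalue of $z$ and put $a=\min\{\lambda^2,\beta^2\}\le\frac{16}{25}$. The corresponding eigenvalue of $Q_{\hat x^{1/2}}\hat s$ is
$$\nu=(1+T(\lambda))^2-\lambda^2=1-a+\tfrac25T(\lambda).$$
Thus $\sqrt\nu\ge\sqrt{1-a}\ge\frac35$, and
$$(1-\sqrt\nu)^2\le\big(1-\sqrt{1-a}\big)^2+\tfrac25T(\lambda)=\frac{a^2}{(1+\sqrt{1-a})^2}+\tfrac25T(\lambda)\le\frac a4+\tfrac25T(\lambda).$$
Summing over the eigenvalues and using (4.4), we get
$$\gamma(\hat x,\hat s)\ge\tfrac35,\qquad\delta(\hat x,\hat s)^2\le\tfrac23\big(\chi(z)+\tfrac35\operatorname{tr}f\big)\le0.71\rho.$$

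The points $x',s'$ are within $\frac1{250}+\frac1{1000}=\frac1{200}$ of $\hat x,\hat s$. By Lemma 2.2 they are interior, $\gamma(x',s')>\frac12$, and
$$\delta(x',s')\le\tfrac{40}{39}\cdot0.843\sqrt\rho+\tfrac1{39}\le0.9\sqrt\rho.$$
Finally, multiplying $s'$ by $(1+\theta)^2$ multiplies $w^{1/2}$ by $1+\theta$. This increases $\gamma$, and the new value of $\delta$ is at most
$$0.9(1+\theta)\sqrt\rho+\theta\sqrt n\le0.995\sqrt\rho.\qquad\square$$

### 4.2. Iteration bound

**Theorem 4.5.** *Let $\mathcal K$ be any symmetric cone, and start Algorithm 1 in $\mathcal N(\rho,\mu^0)$ with $4n\mu^0>\varepsilon$. It returns a point of $\mathcal F^0$ with $\langle x,s\rangle\le\varepsilon$ after at most*
$$\Big\lceil20\sqrt{n/\rho}\,\log\frac{4n\mu^0}\varepsilon\Big\rceil$$
*iterations. Each iteration solves $O(\rho)$ systems (3.2) with one coefficient matrix, and all error terms have rank at most $18\rho$.*

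*Proof.* By (3.6), Lemma 4.4 and scaling invariance, every iterate lies in $\mathcal N(\rho,\mu)$ for the current $\mu$. The iteration bound follows from (3.1) and $2\log(1+\theta)\ge\theta$. The rank bound is in Lemma 4.3. □

### 4.3. Optimality of the progress per Newton matrix

Suppose that $x=s=e$, and take $\mu=(1+\sqrt{\rho/n})^{-2}$. This point lies in $\mathcal N(\rho,\mu)$ and has gap $n=\mu(\sqrt n+\sqrt\rho)^2$. By Lemma 4.4, one iteration lowers the gap to at most $\mu(\sqrt n+0.9\sqrt\rho)^2=n-\Omega(\sqrt{\rho n})$, using $O(\rho)$ solves. This order cannot be improved.

**Theorem 4.6.** *Let $n\ge5$ and $k\ge1$. There is a symmetric cone of rank $n$ with the following property. Consider the problems with $\mathcal H=0$, $c=e$ and $b=\mathcal A(e)$. Suppose that a deterministic method accesses $\mathcal A$ only through $k$ evaluations of $\mathcal R$ at $x=s=e$, and always returns a primal-dual feasible pair $x,s\in\mathcal K$. Then, for some $\mathcal A$,*
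$$\langle x,s\rangle\ge n-4-3\sqrt{2kn}.$$

*Proof.* We use a resisting oracle in the sense of [11]. Let $\mathcal K$ be the product of $\mathbb R_+^{n-4}$ and two second-order cones, each of dimension $2k+4$. Let $a$ be the normalized all-ones vector of the first factor, and let $e''$ be the identity of the second of the two second-order cones.

We shall choose orthonormal traceless elements $u_1,\dots,u_{k+1}$ in the first second-order block and $w_1,\dots,w_{k+1}$ in the second. Put
$$h_0=a-u_1+w_1,\qquad h_i=u_i+w_i-u_{i+1}+w_{i+1}\quad(1\le i\le k).$$
The elements $e'',h_0,\dots,h_k$ are mutually orthogonal. Let $\mathcal V=\ker\mathcal A$ be their span. Then $\mathcal R$ is the reflection in $\mathcal V$.

When the $j$-th query arrives, choose $u_j,w_j$ orthogonal to all queries made so far. The $j$-th query will then be orthogonal to $h_j,\dots,h_k$, so its answer depends only on elements already chosen. When the method returns $x=e+d_x$ and $s=e+d_s$, choose $u_{k+1},w_{k+1}$ orthogonal to all queries and to $d_x,d_s$. The traceless part of each block has dimension $2k+3$, so these choices are possible.

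Feasibility gives $d_x\in\mathcal V$ and $d_s\perp\mathcal V$. Hence the component of $d_x$ in the first second-order block is traceless, and so is the component of $d_s$ in the second. As $x,s\in\mathcal K$, both components have norm at most $\sqrt2$. Now
$$a+\sum_{i=1}^{k+1}u_i\perp\mathcal V,\qquad\sum_{i=0}^kh_i=a+2\sum_{i=1}^kw_i-u_{k+1}+w_{k+1}\in\mathcal V.$$
It follows that $|\langle a,d_x\rangle|\le\sqrt{2k}$ and $|\langle a,d_s\rangle|\le2\sqrt{2k}$. The two remaining second-order components have trace at least $-2$ each. Therefore
$$\langle x,s\rangle=n+\operatorname{tr}d_x+\operatorname{tr}d_s\ge n-4-3\sqrt{2kn}.\qquad\square$$

## 5. Analysis of the method for semidefinite programs

From now on $\mathcal J=\mathcal S^n$ is the space of real symmetric matrices, and we write $C$ for $c$. Vectors $a_1,\dots,a_p\in\mathbb R^n$ with $p\ge n$ are given, and $\mathcal D(X)=(a_i^TXa_i)_{i=1}^p$. We assume that
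$$\mathcal A=E_1\mathcal D,\qquad\mathcal H(X)=UXU+\mathcal B^T\mathcal B(X),\qquad\mathcal B=E_2\mathcal D.\tag{5.1}$$
Here $U\succeq0$, and $E_1,E_2$ are given matrices with at most $p$ rows each. Either term of $\mathcal H$ may vanish. We assume neither nondegeneracy nor strict complementarity.

As in [19], exact real arithmetic operations, comparisons, scalar square roots and standard Gaussian samples have unit cost. Fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Block recursion then gives the Cholesky factor and the inverse of a positive definite matrix at the same cost.

Let $\mathrm{MM}(p,\rho)\ge p^2+\rho^\omega$ bound the cost of a matrix product in which one of the three dimensions is at most $\rho$ and the other two are at most $p$. We put $q=\min\{44\rho,n\}$. Products with $q$ in place of $\rho$ cost $O(\mathrm{MM}(p,\rho))$.

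Our aim is to perform an inner step without any product of two full matrices. The first two lemmas provide the scaling.

**Lemma 5.1.** *Let $0\preceq M\preceq\Lambda^2I$ with $\Lambda>0$, and define $Y_0=\Lambda I$ and $Y_{i+1}=\frac12(Y_i+MY_i^{-1})$. Then $Y_i$ is positive definite, commutes with $M$, and satisfies $0\preceq Y_i-M^{1/2}\preceq2^{-i}\Lambda I$.*

*Proof.* All iterates are functions of $M$. For an eigenvalue $m$ we have $y_{i+1}>0$ and
$$0\le y_{i+1}-\sqrt m=\frac{(y_i-\sqrt m)^2}{2y_i}\le\frac{y_i-\sqrt m}2.\qquad\square$$

**Lemma 5.2.** *Let $(X,y,S)\in\mathcal N(\rho,\mu)$ and $0<\tau<\frac12$. In $O(n^\omega\log\frac n\tau)$ operations one can find an invertible $R$ such that the matrices*
$$\bar X=R^{-1}XR^{-T}/\sqrt\mu,\qquad\bar S=R^TSR/\sqrt\mu$$
*satisfy $\bar X\succeq\frac12I$, $\|\bar X-V\|_F\le\tau$ and $\|\bar S-V\|_F\le\tau$, for some $V$ for which $\xi=I-V$ satisfies (3.5).*

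*Proof.* Factor $X=PP^T$ and let $M=P^TSP/\mu$. Its eigenvalues are those of $XS/\mu$ and lie in $[\frac14,4n]$. By Lemma 5.1, compute $Y\succeq M^{1/2}$, commuting with $M$, with $\|Y-M^{1/2}\|_F\le\tau$.

Factor $Y=GG^T$, so that $G=Y^{1/2}O$ for an orthogonal $O$, and set $R=\mu^{-1/4}PG^{-T}$. Then $\bar X=O^TYO$ and $\bar S=O^TY^{-1}MO$. Take $V=O^TM^{1/2}O$, and use $0\le\sqrt m-m/y\le y-\sqrt m$ for $y\ge\sqrt m$. □

We use the system (3.2) with $g(D)=RDR^T$. Put
$$B=R^TUR,\qquad F=R^T[a_1,\dots,a_p],\qquad E=\begin{pmatrix}E_1\\E_2\end{pmatrix},\qquad\mathcal L(D)=E\operatorname{diag}(F^TDF).$$
Thus $\mathcal L$ stacks $\bar{\mathcal A}$ and $\bar{\mathcal B}=\mathcal Bg$, and $\bar{\mathcal H}(D)=BDB+\bar{\mathcal B}^T\bar{\mathcal B}(D)$.

The quadratic term forces us to invert $D\mapsto D+BDB$. The next lemma approximates this inverse by a short sum of congruence-like terms, with a small *relative* error.

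**Lemma 5.3.** *Let $0\preceq B\preceq\Lambda I$ with $\Lambda\ge1$, let $0<\sigma\le\frac13$, and put $K=\lceil\log_2(\Lambda^2/\sigma)\rceil^2$. In $O(Kn^\omega)$ operations one can compute symmetric matrices $\Phi_k,\Psi_k$ such that*
$$\mathcal G(D)=\tfrac12\sum_{k=0}^K(\Phi_kD\Psi_k+\Psi_kD\Phi_k)$$
*is self-adjoint and positive definite, has condition number at most $4\Lambda^2$, and satisfies*
$$\|\mathcal G(D)+B\mathcal G(D)B-D\|_F\le\sigma\|D\|_F\qquad(D\in\mathcal S^n).\tag{5.2}$$

*Proof.* Let $\ell=\sqrt K$. Let $t_1,\dots,t_K$ list the numbers $\Lambda2^{-i}$, $0\le i<\ell$, each repeated $\ell$ times. For $a,b\in[0,\Lambda]$, define
$$P_k(a)=\prod_{i\le k}\frac{a-t_i}{a+t_i},\qquad\hat P_k(b)=\prod_{i\le k}\frac{1-t_ib}{1+t_ib}.$$
Every factor has modulus at most one. Put $\phi_0=P_K$, $\psi_0=\hat P_K$ and, for $1\le k\le K$,
$$\phi_k(a)=\frac{2t_kP_{k-1}(a)}{a+t_k},\qquad\psi_k(b)=\frac{\hat P_{k-1}(b)}{1+t_kb}.$$
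For $k\ge1$, direct calculation gives $(1+ab)\phi_k(a)\psi_k(b)=P_{k-1}(a)\hat P_{k-1}(b)-P_k(a)\hat P_k(b)$. Summing,
$$(1+ab)\sum_{k=0}^K\phi_k(a)\psi_k(b)=1+ab\,P_K(a)\hat P_K(b).$$

The last term has modulus at most $\sigma$. Indeed, if $a\le\Lambda2^{-\ell}$, then $ab\le\sigma$. Otherwise $a\in[t/2,t]$ for one of the listed numbers $t$, and $|P_K(a)|\le3^{-\ell}\le\sigma/\Lambda^2$.

Set $\Phi_k=\phi_k(B)$ and $\Psi_k=\psi_k(B)$, which takes $O(K)$ products and inversions. In an eigenbasis of $B$, with eigenvalues $b_i$, the map $\mathcal G$ multiplies the entry $(i,j)$ by $(1+\sigma_{ij})/(1+b_ib_j)$, where $\sigma_{ij}=\sigma_{ji}$ and $|\sigma_{ij}|\le\sigma$. All claims follow. □

We can now solve the Newton system so that the whole approximation error falls in its third equation.

**Lemma 5.4.** *Let $0<\tau<\frac12$, and apply Lemma 5.3 with $\Lambda=1+\operatorname{tr}B$ and $\sigma=\tau/(3\Lambda)$. After $O(Kp^\omega)$ operations one has a linear map $Z\mapsto(D_X,d_y,D_S)$ that satisfies the first two equations of (3.2) exactly, with*
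$$\|D_X+D_S-Z\|_F\le\tau\|Z\|_F.\tag{5.3}$$
*The map $\widetilde{\mathcal R}Z=D_X-D_S$ satisfies $\|\widetilde{\mathcal R}Z-\mathcal RZ\|_F\le\tau\|Z\|_F$. The costs of evaluation are as follows.*

*(a) For any $Z\in\mathcal S^n$, the triple $(D_X,d_y,D_S)$ costs $O(Kp^\omega)$ operations.*

*(b) If $Z=W\Gamma W^T$ is given by $W\in\mathbb R^{n\times q}$ and $\Gamma\in\mathcal S^q$, and $\Omega\in\mathbb R^{n\times q}$, then $(\widetilde{\mathcal R}Z)\Omega$ costs $O(K\,\mathrm{MM}(p,\rho))$ operations.*

*Proof.* With $\odot$ denoting the entrywise product, form and invert
$$M=\mathcal L\mathcal G\mathcal L^T+\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad\mathcal L\mathcal G\mathcal L^T=E\Big[\sum_{k=0}^K(F^T\Phi_kF)\odot(F^T\Psi_kF)\Big]E^T.\tag{5.4}$$
The matrix $M$ is positive definite because $\bar{\mathcal A}$ is surjective. The cost is $O(Kp^\omega)$. Given $Z$, define
$$h=\begin{pmatrix}d_y\\h'\end{pmatrix}=-M^{-1}\mathcal L\mathcal G(Z),\qquad\Theta=Z+\mathcal L^Th,$$
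$$D_X=\mathcal G(\Theta),\qquad D_S=BD_XB-\mathcal L^Th.$$
The definition of $h$ gives $\bar{\mathcal A}D_X=0$ and $\bar{\mathcal B}D_X=-h'$. Hence $D_S=\bar{\mathcal H}D_X-\bar{\mathcal A}^Td_y$, and the first two equations hold.

Furthermore,
$$\langle\Theta,\mathcal G\Theta\rangle=\langle Z,\mathcal G\Theta\rangle-\|h'\|^2.$$
The Cauchy–Schwarz inequality for $\mathcal G$ gives $\langle\Theta,\mathcal G\Theta\rangle\le\langle Z,\mathcal GZ\rangle$, so $\|\Theta\|_F\le2\Lambda\|Z\|_F$. Since
$$D_X+D_S-Z=\mathcal G(\Theta)+B\mathcal G(\Theta)B-\Theta,$$
(5.2) implies (5.3). The triple solves (3.2) exactly for $\zeta=D_X+D_S$. Thus $\widetilde{\mathcal R}Z=\mathcal R(D_X+D_S)$, and the bound on $\widetilde{\mathcal R}$ follows from (3.4).

Part (a) is clear from the formulas. For (b), the diagonal of $F^T\Phi_kZ\Psi_kF$ consists of the inner products of corresponding rows of the $p\times q$ matrices $F^T\Phi_kW\Gamma$ and $F^T\Psi_kW$. So $h$ costs $O(K\,\mathrm{MM}(p,\rho))$. We keep
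$$\Theta=W\Gamma W^T+F\operatorname{Diag}(E^Th)F^T$$
in factored form. The products $D_X\Omega$ and $D_S\Omega$ are then evaluated from right to left by $O(K)$ multiplications, each with a block of $q$ columns. □

The proof of Lemma 5.3 also shows that $M$ lies between $1-\sigma$ and $1+\sigma$ times the exact Schur complement. With $\sigma=\frac13$, formula (5.4) is therefore a preconditioner that gives condition number at most 2 at every interior point.

It remains to evaluate $T$ on a matrix that is known only through block products.

**Lemma 5.5.** *Let $Y\in\mathcal S^n$ satisfy $\|Y\|_2\le9n$ and have at most $q$ eigenvalues outside $[-\frac35,\frac35]$. Let $0<\tau,\eta<\frac12$. One can compute $W\in\mathbb R^{n\times q}$ and $\Gamma\in\mathcal S^q$ such that, with probability at least $1-\eta$,*
$$\|W\Gamma W^T-T(Y)\|_F\le\tau.$$
*This takes $O(\log\frac n{\tau\eta})$ products of $Y$ with $n\times q$ matrices and $O(\mathrm{MM}(p,\rho)\log\frac n{\tau\eta})$ further operations.*

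*Proof.* Draw a standard Gaussian $\Omega\in\mathbb R^{n\times q}$. For an integer $\ell$ fixed below, the matrix $(I+Y^2)^\ell\Omega$ has full column rank almost surely. Obtain an orthonormal basis $W$ of its range from the Cholesky factor of its Gram matrix, and let $\Pi=WW^T$.

Split an orthonormal eigenbasis of $Y$ as $(O_1,O_2)$, where $O_1$ belongs to the $q$ eigenvalues of largest modulus, and put $\Omega_i=O_i^T\Omega$. The norm of each row of $\Omega_1^{-1}$ is the reciprocal of the distance from one column of $\Omega_1$ to the span of the others. That distance is the modulus of a standard Gaussian. A union bound and Markov's inequality give, with probability at least $1-\eta$,
$$\|\Omega_1^{-1}\|_F\le2n^{3/2}/\eta,\qquad\|\Omega_2\|_F\le2n/\eta.$$

Let $P_1$ be the spectral projector of $Y$ for $|\lambda|>\beta$, and let $P_2=I-P_1$. Write $\Delta_i=O_i^T(I+Y^2)O_i$. A unit vector in the range of $P_1$ has the form $O_1u$, and
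$$(I+Y^2)^\ell\,\Omega\,\Omega_1^{-1}\Delta_1^{-\ell}u=O_1u+O_2\Delta_2^\ell\,\Omega_2\Omega_1^{-1}\Delta_1^{-\ell}u.$$
The left-hand side lies in the range of $\Pi$. Since $\big(1+(\frac35)^2\big)/(1+\beta^2)<\frac56$,
$$\epsilon_1:=\|(I-\Pi)P_1\|_2\le4\,(5/6)^\ell\,n^{5/2}\eta^{-2}.$$

Put $Y_i=YP_i$ and $\hat Y=Y_1+P_2\Pi Y_2\Pi P_2$. The second summand acts on the range of $P_2$ and has norm at most $\beta$, so $T(\hat Y)=T(Y)$. We have
$$\|\Pi Y_1\Pi-Y_1\|_2\le2\epsilon_1\|Y\|_2,\qquad\|P_1\Pi Y_2\|_2=\|P_1(\Pi-I)Y_2\|_2\le\epsilon_1\|Y\|_2.$$
Hence $\|\Pi Y\Pi-\hat Y\|_2\le4\epsilon_1\|Y\|_2$. As $T(\Pi Y\Pi)=W\,T(W^TYW)\,W^T$, Lemma 2.1 gives
$$\|W\,T(W^TYW)\,W^T-T(Y)\|_F\le36n^{3/2}\epsilon_1\le\tau/2$$
for a suitable $\ell=O(\log\frac n{\tau\eta})$.

Finally, $T(\lambda)=\frac12(|\lambda-\beta|+|\lambda+\beta|)-\beta$. So Lemma 5.1, applied to $(W^TYW\pm\beta I)^2$, gives a matrix $\Gamma$ within $\tau/2$ of $T(W^TYW)$ in $O(q^\omega\log\frac n\tau)$ operations. □

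### 5.1. Complexity bound

**Theorem 5.6.** *Let $(CP)$ have the form (5.1), let $1\le\rho\le n$, and let $(X^0,y^0,S^0)\in\mathcal N(\rho,\mu^0)$ be given. For $\varepsilon>0$, put*
$$L=\log\Big(2+p+\frac{\mu^0+\langle U,X^0\rangle^2}{\varepsilon}\Big).$$
*With probability at least $1-\exp(-L)$, a randomized implementation of Algorithm 1 returns $(X,y,S)\in\mathcal F^0$ with $\langle X,S\rangle\le\varepsilon$ after*
$$O\Big(\sqrt{n/\rho}\,\big(p^\omega+\rho\,\mathrm{MM}(p,\rho)\big)L^4\Big)\tag{5.5}$$
*operations in exact real arithmetic.*

*Proof.* Set $\tau=10^{-11}n^{-2}$.

*One iteration.* At a point of $\mathcal N(\rho,\mu)$, compute $R$ by Lemma 5.2, carry out the preprocessing of Lemma 5.4, and form $\widetilde{\mathcal R}(I-\bar X)$ explicitly. Starting from $\tilde r_0=0$, let
$$\tilde z_j=\widetilde{\mathcal R}(I-\bar X)+\widetilde{\mathcal R}\tilde r_j,\qquad\tilde r_{j+1}=\frac{j+1}{j+2}\,W_j\Gamma_jW_j^T,$$
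where $W_j,\Gamma_j$ come from Lemma 5.5 applied to $\tilde z_j$ with fresh random samples. The matrices $\tilde z_j$ are never formed, since their block products are supplied by Lemma 5.4(b). Finally, apply Lemma 5.4(a) to $Z=2(I-\bar X+\tilde r_N)$, take the step (3.3), and update $\mu$.

*Correctness.* Let $r_j,z_j$ be the exact sequences (3.7) for $\xi=I-V$, and put $\epsilon_j=\|\tilde r_j-r_j\|_F$. Suppose that $\epsilon_j\le11j\rho\tau$ for some $j\le N$. Then $\epsilon_j\le3.3\cdot10^{-5}$, and Lemma 4.3 gives $\|I-\bar X+\tilde r_j\|_F\le9\rho$. Thus
$$\|\tilde z_j-z_j\|_F\le\epsilon_j+\tau+9\rho\tau\le\epsilon_j+10\rho\tau<\tfrac1{10}.$$
By Lemma 4.3 and Weyl's inequality, $\tilde z_j$ satisfies the hypotheses of Lemma 5.5. If that call succeeds, Lemma 2.1 gives $\epsilon_{j+1}\le\epsilon_j+11\rho\tau$. So the bound on $\epsilon_j$ holds up to $j=N$ when all calls succeed.

By (5.3), the final direction solves (3.2) exactly for a right-hand side within $2(\epsilon_N+10\rho\tau)\le10^{-4}$ of $2(\xi+r_N)$. By (3.4) and Lemma 5.2, the matrices $\bar X+D_X$ and $\bar S+D_S$ are within $10^{-3}$ of $I+r_N+z_N$ and $I+r_N-z_N$, respectively. The linear equations hold exactly. Lemma 4.4 and (iii) therefore place the new point in $\mathcal N(\rho,\mu/(1+\theta)^2)$.

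As in Theorem 4.5, there are $O(\sqrt{n/\rho}\,L)$ iterations, and hence $O(nL)$ calls to Lemma 5.5. Take $\eta$ to be $\exp(-L)$ divided by the number of calls. Then all calls succeed with the stated probability, and $\log\frac n{\tau\eta}=O(L)$.

*The size of $K$.* Feasibility gives $\langle X-X^0,S-S^0\rangle\ge0$, so (3.1) implies $\langle X,S^0\rangle\le8n\mu^0$. Since $S^0\succeq\frac14\mu^0(X^0)^{-1}$, it follows that $X\preceq32nX^0$. From $\bar X\succeq\frac12I$ we get $RR^T\preceq2X/\sqrt\mu$, and therefore
$$\operatorname{tr}B=\langle U,RR^T\rangle\le\frac{64n\langle U,X^0\rangle}{\sqrt\mu}.$$
As $\mu>\varepsilon/(4n)$ throughout, $\log\Lambda=O(L)$ and $K=O(L^2)$.

*Cost.* In each iteration, the scaling, the preprocessing and the two full solves take $O(p^\omega L^2)$ operations. Each of the $O(\rho)$ inner steps takes $O(\mathrm{MM}(p,\rho)L^3)$. Multiplying by the number of iterations gives (5.5). □

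**Corollary 5.7.** *In Theorem 5.6, let $p=O(n)$ and let the starting point lie in $\mathcal N(1,\mu^0)$. For suitable choices of $\rho$, the number of operations is at most*
$$O\big(n^{\omega+\frac1{2\omega-2}}L^4\big)\qquad\text{and}\qquad n^{\omega+\frac{1-a}2+o(1)}L^4,\quad\text{where }a=\min\{\omega-2,\ 0.32\}.$$
*Both exponents are smaller than $\omega+\frac12$.*

*Proof.* We have $\mathcal N(1,\mu^0)\subseteq\mathcal N(\rho,\mu^0)$. Splitting into square blocks gives $\mathrm{MM}(p,\rho)=O(p^2\rho^{\omega-2})$, and the first bound follows with $\rho=\lceil n^{(\omega-2)/(\omega-1)}\rceil$. By [23], one may take $\mathrm{MM}(p,\rho)=p^{2+o(1)}$ for $\rho=O(p^{0.32})$. The second bound follows with $\rho=\lceil n^a\rceil$. □

The first bound gives the exponent $3.25$ for $\omega=3$. The second gives $2.712$ for $\omega=2.372$ [23], and $2.625$ in the limit $\omega\to9/4$, the value quoted in [19].

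A standard big-$M$ embedding removes the need for a starting point, at the price of approximate feasibility.

**Corollary 5.8.** *Let $(CP)$ have the form (5.1). Suppose that it has a primal-dual optimal solution with zero gap and $\|X^*\|_2,\|y^*\|\le\kappa$, where $\kappa>0$ is known. Define $L$ using*
$$X^0=\kappa I,\qquad d=b-\mathcal A(X^0),\qquad\mu^0=\varepsilon+\kappa\|\mathcal H(X^0)+C\|_F+(1+\kappa)\|d\|.$$
*Within the bounds of Theorem 5.6, one finds $X\succeq0$ with $\|\mathcal A(X)-b\|\le\varepsilon$ and $\mathcal F(X)\le\mathcal F(X^*)+\varepsilon$.*

*Proof.* Let $D=(\mu^0/\kappa)I-\mathcal H(X^0)-C$, which is positive definite. Minimize $\mathcal F(X)+\mu^0\alpha$ over $X\succeq0$ and $\alpha,\alpha'\ge0$, subject to
$$\mathcal A(X)+\alpha d=b,\qquad\langle D,X\rangle+\alpha'=\langle D,X^0\rangle+\mu^0.$$
Regard $X,\alpha,\alpha'$ as the diagonal blocks of a positive semidefinite matrix of order $n+2$. A Cholesky factorization of $D$ shows that this problem has the form (5.1), with $p+n+2$ vectors.

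The point $(X^0,1,\mu^0)$ with multipliers $(0,-1)$ has dual slack $((\mu^0/\kappa)I,\mu^0,1)$, so it is exactly central. Since $X^*\preceq X^0$, the matrix $X^*$ is feasible with $\alpha=0$. The output therefore satisfies $\mathcal F(X)+\mu^0\alpha\le\mathcal F(X^*)+\varepsilon$. By convexity,
$$\mathcal F(X)\ge\mathcal F(X^*)+\langle\mathcal A^Ty^*+S^*,X-X^*\rangle\ge\mathcal F(X^*)-\alpha\kappa\|d\|.$$
Together these give $\|\mathcal A(X)-b\|=\alpha\|d\|\le\varepsilon$. □

## 6. Examples

In the following examples, $\mathcal A(I)=b$ and $I=\mathcal A^T\hat y$ for a known $\hat y$. Then
$$X^0=I,\qquad y^0=-\mu^0\hat y,\qquad S^0=\mathcal H(I)+C+\mu^0I,\qquad\mu^0=\varepsilon+2\|\mathcal H(I)+C\|_F$$
defines a point of $\mathcal N(1,\mu^0)$. Corollary 5.7 applies, and the output is exactly feasible.

**Example 6.1** (Nearest correlation matrix). Problem (1.1) has the form (5.1) with the coordinate vectors $a_i=e_i$, $E_1=I$, $E_2=0$ and $C=-UGU$. For every symmetric $G$ and every $U\succeq0$, we obtain a correlation matrix whose objective value is within $\varepsilon$ of the optimum, together with a dual certificate. With classical matrix multiplication the cost is $O(n^{13/4}L^4)$. The matrices $G$ and $U$ enter $L$ only through the logarithms of their norms, and the condition number of $U$ does not enter.

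**Example 6.2** (Max-cut and the Lovász number). Keep these constraints, and let $U=0$ and $C=-\frac14\Delta$, where $\Delta$ is the Laplacian of a weighted graph. This is the max-cut relaxation, and the same bounds hold for graphs of any density.

The Lovász number of a graph is the maximum of $\frac1n\sum_{i,j}X_{ij}$ over $X\succeq0$ with $\operatorname{tr}X=n$ and $X_{ij}=0$ on the edges. These constraints have the form (5.1) with the vectors $e_i$ and, for each edge, $e_i+e_j$. Thus Corollary 5.7 covers graphs with $O(n)$ edges.

## 7. Conclusions and remarks

We have shown that an error term in the complementarity equation can lower the total cost of an IPM. Error terms of rank $O(\rho)$ let one Newton matrix do the work of about $\sqrt\rho$ short steps, on any symmetric cone. For semidefinite programs of the form (5.1), they can be computed by products with thin matrices. With $O(n)$ rank-one constraints, this brings the operation count below $n^{\omega+1/2}$ for linear and quadratic objectives alike.

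The results have the following limits.

- Theorem 5.6 counts exact real operations and says nothing about bit complexity.
- The constants were chosen for short proofs, and we report no numerical experiments.
- General Hessians, such as arbitrary entrywise weights in (1.1), are covered by Theorem 4.5 but not by Theorem 5.6.
- Theorem 4.6 concerns a single Newton matrix accessed as a black box. It is not a lower bound on the cost of a whole run, so the exponents in Corollary 5.7 may not be the best possible.

## References

[1] S. J. Benson, Y. Ye and X. Zhang, Solving large-scale sparse semidefinite programs for combinatorial optimization, *SIAM J. Optim.* **10** (2000) 443–461.

[2] Z. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.* **5** (2003) 51–92.

[3] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford Univ. Press, New York, 1994.

[4] J. Gondzio, Convergence analysis of an inexact feasible interior point method for convex quadratic programming, *SIAM J. Optim.* **23** (2013) 1510–1527.

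[5] N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness, *SIAM Rev.* **53** (2011) 217–288.

[6] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967) 957–961.

[7] C. Helmberg, F. Rendl, R. J. Vanderbei and H. Wolkowicz, An interior-point method for semidefinite programming, *SIAM J. Optim.* **6** (1996) 342–361.

[8] N. J. Higham, Computing the nearest correlation matrix—a problem from finance, *IMA J. Numer. Anal.* **22** (2002) 329–343.

[9] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song, A faster interior point method for semidefinite programming, *Proc. FOCS*, 2020.

[10] L. Li and K. C. Toh, A polynomial-time inexact interior-point method for convex quadratic symmetric cone programming, *J. Math-for-Ind.* **2** (2010) 199–212.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

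[12] Yu. E. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM J. Optim.* **8** (1998) 324–364.

[13] J. Peña and N. Soheili, Solving conic systems via projection and rescaling, arXiv:1512.06154.

[14] M. Pirhaji, H. Mansouri and M. Zangiabadi, Global convergence of an inexact interior-point method for convex quadratic symmetric cone programming, *Bull. Iranian Math. Soc.* **42** (2016) 1363–1385.

[15] H. Qi and D. Sun, A quadratically convergent Newton method for computing the nearest correlation matrix, *SIAM J. Matrix Anal. Appl.* **28** (2006) 360–385.

[16] N. Rontsis, P. Goulart and Y. Nakatsukasa, Efficient semidefinite programming with approximate ADMM, *J. Optim. Theory Appl.* **192** (2022) 292–320.

[17] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* **27** (2017) 640–660.

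[18] S. H. Schmieta and F. Alizadeh, Extension of primal-dual interior point algorithms to symmetric cones, *Math. Program.* **96** (2003) 409–438.

[19] Z. Song and R. Zhang, Semidefinite programming faster than $n^{3.5}$, arXiv:2612.33657, 2026.

[20] T. Tang and K. C. Toh, A preconditioned augmented Lagrangian method for solving semidefinite programming problems, arXiv:2605.17089, 2026.

[21] K. C. Toh, An inexact primal-dual path following algorithm for convex quadratic SDP, *Math. Program.* **112** (2008) 221–254.

[22] K. C. Toh, R. H. Tütüncü and M. J. Todd, Inexact prim
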